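# The Price of Quantiles in Multi-Objective Submodular Optimization: a Communication Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing the $p$-th quantile of $d$ submodular objectives protects all but the $\ell=\lceil pd\rceil$ worst of them. For the worst objective, or the mean of the $\ell$ worst, a logarithmic increase of the budget gives near-optimal solutions. We prove, with no complexity assumption, that quantiles admit no such guarantee. Even if each objective is a matroid rank function held by an agent of unlimited computing power, beating the ratio $\ell^{-1/3}$ by more than polylogarithmic factors takes superpolynomial communication. The bound therefore holds for every kind of query to the objectives. It extends to larger budgets and to extra outliers, and an algorithm matches the whole trade-off up to logarithmic factors. The same construction shows that the only symmetric norms of the objectives that can be approximated well are those close to a combination of the mean and the maximum. For the Euclidean norm, the optimal ratio is $d^{-1/6}$ up to logarithmic factors.

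## 1. Introduction

One set of sensors or seed nodes often has to serve many users or scenarios, each with its own submodular utility (Kempe et al., 2003; Krause et al., 2008). The mean utility can hide badly served users, and the minimum can be dictated by one hopeless user. Malherbe & Scaman (2022) therefore proposed to maximize the $\ell$-th smallest utility, where $\ell=\lceil pd\rceil$. Their algorithm SOFTSAT optimizes a smooth proxy. With a budget multiplied by $\lceil\ln 4d\rceil$, it achieves a ratio $\Omega(1/(\ell\log d))$.

This loss is polynomial in $\ell$, whereas a logarithmic budget increase essentially solves the worst-case problem (Krause et al., 2008). It is natural to ask whether a better proxy, more computation or a stronger oracle could remove it. We show that none of them can, and we determine the exact exponent. Our contributions are:

1. a construction that hides a group of jointly satisfiable objectives from every protocol with polynomial communication (Theorem 3.7);
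2. an unconditional lower bound for quantiles (Theorem 4.1): with $\beta$ times the budget and $\Delta$ extra outliers, the best ratio is at most about $\beta(\Delta/\ell+\ell^{-1/3})$;
3. a greedy algorithm showing that this bound is tight up to logarithmic factors (Theorem 4.4);
4. a classification of the symmetric norms that can be approximated well, and the exact exponent of the $s$-norm for $1<s\le(3+\sqrt5)/2$ (Section 5).

Section 2 fixes the model and Section 3 gives the construction. Section 4 treats quantiles and Section 5 treats other aggregates. The algorithms and all proofs are in the appendix.

**Related work.** The NP-hardness results of Krause et al. (2008) and Malherbe & Scaman (2022) concern budgets with little or no relaxation. Quantiles of modular functions correspond to partial set multi-cover, for which Ran et al. (2021) approximate the budget within $\tilde O(\sqrt d)$. That problem contains minimum $k$-union, which is hard within $d^{1/4-\varepsilon}$ under an average-case conjecture (Chlamtáč et al., 2017). Xie & Ahmed (2020) trade outliers against cost in chance-constrained covering. These hardness results are conditional and do not transfer to communication, since modular and coverage functions have short, accurate descriptions (Badanidiyuru et al., 2012). We know of no earlier unconditional polynomial lower bound for the relaxed quantile problem.

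Several of our tools are borrowed. The matroids of Proposition 3.6 are those of Balcan & Harvey (2018). Embedding set disjointness in valuations follows Nisan (2002) and Dobzinski & Vondrák (2013). Proposition 3.3 adapts the transitivity argument of Raz & Safra (1997) to slices of tensor codes (Ben-Sasson & Sudan, 2006). Proposition 3.4 is a kind of low-degree test (see Harsha et al., 2023, for the line-point test), and its proof uses the container idea of Kleitman & Winston (1982). Our algorithms balance three strategies in the manner of Feige et al. (2001).

## 2. Problem Statement and Preliminaries

**Setup.** Let $F_1,\dots,F_d$ be non-negative, non-decreasing submodular functions on a ground set $\mathcal V$ of size $n$. Write $F(S)$ for the vector of their values and $F_{(j)}(S)$ for its $j$-th smallest entry. For a budget $K\ge1$, the quantile problem is

$$\mathrm{OPT}=\max_{|S|\le K}F_{(\ell)}(S),\qquad \ell=\lceil pd\rceil .$$

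Let $0<\alpha\le1\le\beta$ and let $\Delta\ge0$ be an integer. An *$(\alpha,\beta,\Delta)$-approximation* returns, with probability at least $2/3$, a set $S$ with

$$|S|\le\beta K\quad\text{and}\quad F_{(\ell+\Delta)}(S)\ge\alpha\cdot\mathrm{OPT}.$$

We write $f(e\mid S)=f(S\cup\{e\})-f(S)$, and $\log$ is in base 2.

**Access to the Objectives.** Agent $i$ knows $F_i$ completely and has unlimited computing power. The agents run a randomized protocol, writing on a shared blackboard that determines the output. The cost is the number of bits written. An algorithm that queries individual objectives is such a protocol, in which the agents write the answers. This covers value queries, demand queries and exact maximization oracles.

**Quantile vs. Tail Average.** The mean of the $\ell$ smallest objectives equals
$$\max_t\ \frac1\ell\Big(\sum_i\min(F_i(S),t)-(d-\ell)t\Big).$$
For the right $t$, running greedy on this sum for $\lceil K\ln(d/\varepsilon)\rceil$ steps loses at most $\varepsilon t/\ell$. This is at most an $\varepsilon$ fraction of the optimum. Our lower bound thus separates value-at-risk from conditional value-at-risk by a polynomial factor.

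**Preliminaries.** We use the $1-1/e$ guarantee of the greedy algorithm (Nemhauser et al., 1978) and the following result.

**Proposition 2.1** (Bar-Yossef et al., 2004). *Suppose $u\ge2$ agents hold subsets $Y_1,\dots,Y_u$ of a set of size $N$. Distinguishing with error at most $1/3$ the case where the sets are pairwise disjoint from the case where they have a common member takes $\Omega(N/u^2)$ bits.*

## 3. Hiding a Group of Objectives

We build $u$ objectives and a superpolynomial number of candidate solutions, each of which appears to satisfy $m$ objectives. Each agent privately decides which candidates are really useful to it. The difficulty is to ensure that no other set, such as a mixture of pieces of many candidates, serves many objectives at once.

Let $u$ be large and let $\log^{37}u\le m\le u/64$. Choose a prime $q$ with $2m\le q^2\le8m$, and set

$$h=\lceil2\log(2u)\rceil,\qquad c=4h^2,\qquad D=h^3,\qquad k=(c+1)D,$$
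$$\nu=\lceil4D^4k\log q\rceil,\qquad r=q^c,\qquad K=qr .$$

We do not optimize logarithmic factors. For large $u$,

$$\nu=O(\log^{18}u),\qquad hk\le\nu\le q,\qquad q^2\le u/8,\qquad D^6\log q\le q^2/8. \tag{1}$$

Let $\Pi=\mathbb F_q^2$, and let $W$ be the space of polynomials on $\Pi$ of degree less than $D$ in each variable. Let $\mathcal P=W^{\otimes3}$, viewed as a space of functions on $\Pi^3$. A *curve* is the graph $\{(t,\gamma(t)):t\in\mathbb F_q\}$ of a polynomial $\gamma$ of degree at most $c$. There are $K$ curves, and $r$ of them pass through each point.

**Definition 3.1** (Views, elements and blocks). For $z\in\Pi$, let $X_z$ be the set of triples in $\Pi^3$ with at least one entry equal to $z$.

- The *view* of $P\in\mathcal P$ at *position* $z$ is the pair $(z,P|_{X_z})$. Two views $(z,f)$ and $(z',f')$ are *compatible* if $f=f'$ on $X_z\cap X_{z'}$.
- The *element* $e_{P,\gamma}$ is the set of the $q$ views of $P$ at the points of the curve $\gamma$. The ground set $\mathcal V$ consists of all distinct elements.
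- The *blocks* are the sets $T_P=\{e_{P,\gamma}:\gamma\text{ a curve}\}$ and $T_\gamma=\{e_{P,\gamma}:P\in\mathcal P\}$.

The blocks $T_P$ are the candidate solutions.

### 3.1. Generic Properties of Views

Blocks are almost disjoint, and they far outnumber the elements.

**Proposition 3.2** (Blocks).

(a) *If $R\in W$ vanishes at $k$ points of a curve, it vanishes on that curve. A nonzero $R\in W$ vanishes on fewer than $D$ curves.*

(b) *An element containing $k$ views of $P$ belongs to $T_P$.*

(c) *Any two blocks with different indices share fewer than $D$ elements.*

(d) *We have $u\le K\le n\le2^\nu$ and $|\mathcal P|\ge n^{h/20}$.*

Views at any two positions overlap. This makes compatibility a strong condition.

**Proposition 3.3** (Compatibility).

(a) *For any two incompatible views, some nonzero $R\in W$ vanishes at the position of every view compatible with both.*

(b) *For any set of pairwise compatible views, either some nonzero $R\in W$ vanishes at all their positions, or they are all views of one $P\in\mathcal P$.*

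The next result is the core of the construction. An element has $q$ views, but polylogarithmically many of them suffice to place it in a short list of blocks.

**Proposition 3.4** (List decoding). *Let $B$ be any set of at most $2u$ views. The elements that contain at least $hk$ views of $B$ can be covered by at most $L=2D\cdot2^{h^2}$ blocks.*

### 3.2. From Views to Submodular Objectives

There are far more views than objectives, so we assign views to objectives at random. For a map $\iota$ from views to $[u]=\{1,\dots,u\}$, let $\iota(e)$ be the image of the element $e$.

**Proposition 3.5** (Assignment). *There is a map $\iota$ with the following properties.*

(a) *The views of each $P\in\mathcal P$ are sent to at least $m$ distinct indices.*

(b) *For each $I\subseteq[u]$, there are at most $L$ blocks outside which every element satisfies $|\iota(e)\cap I|\le3\nu+12q|I|/u$.*

Next, each agent can make any family of blocks nearly worthless. Put $\kappa=\sqrt r$, which is an integer, and $b=2D\kappa$.

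**Proposition 3.6** (after Balcan & Harvey, 2018). *For every family $\mathcal A$ of blocks, there is a matroid rank function $\mathrm{rk}_{\mathcal A}\le r$ on $\mathcal V$ such that:*

- *$\mathrm{rk}_{\mathcal A}(T)\le b$ for every $T\in\mathcal A$;*
- *$\mathrm{rk}_{\mathcal A}(S)=\min(|S|,r)$ whenever $S$ is contained in a block outside $\mathcal A$.*

Together these give our main technical result.

**Theorem 3.7** (Hidden group). *Let $u$ be large and $\log^{37}u\le m\le u/64$. For $u$ matroid rank functions on $\mathcal V$ with values at most $r$, distinguishing the following cases with error at most $1/3$ takes at least $n^{(\log u)/11}$ bits.*

**Yes.** *Some set of size $K$ gives the value $r$ to at least $m$ objectives.*

**No.** *For all $\beta\ge1$, all $S$ with $|S|\le\beta K$ and all $I\subseteq[u]$,*

$$\sum_{i\in I}F_i(S)\le\beta r\Big(\sqrt m\,\log^{19}u+96\,\frac mu\,|I|\Big). \tag{2}$$

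## 4. The Price of Quantiles

### 4.1. Lower Bound

For $|I|\approx m$, inequality (2) bounds the average value in $I$ by about $\beta r(m^{-1/2}+m/u)$. The two terms balance at $m\approx u^{2/3}$, which gives the cube root.

**Theorem 4.1** (Lower bound for quantiles). *Let $\ell$ be large, $0\le\Delta\le\ell/200$ and $d\ge\ell+\max(2\Delta,\ell^{2/3})$. Every $(\alpha,\beta,\Delta)$-approximation with*

$$\alpha\ \ge\ \beta\Big(\frac{200\,\Delta}{\ell}+\frac{\log^{20}\ell}{\ell^{1/3}}\Big)$$

*uses at least $n^{(\log\ell)/12}$ bits on some instance whose objectives are matroid rank functions and where $\ell\le n\le2^{\log^{19}\ell}$.*

This is superpolynomial in $n+d$ whenever $d\le\ell^{O(1)}$, and in particular for every fixed $p\in(0,1)$. For example, a constant fraction of the optimal median requires about $d^{1/3}$ times the budget. The values in these instances are integers between $0$ and $n$, so the number of value queries is also $n^{\Omega(\log\ell)}$.

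**Remark 4.2** (Portfolios). Distributions over sets are a standard way around hardness in risk-averse optimization (Ohsaka & Yoshida, 2017; Wilder, 2018). They do not help here. Inequality (2) is linear, so Theorem 4.1 also holds for the quantile of the expected values under a distribution over sets of size at most $\beta K$.

### 4.2. Matching Guarantees

Suppose that $f_1,\dots,f_u$ are non-decreasing submodular functions with values in $[0,1]$. Suppose also that an unknown set $S^\star$ of size at most $K$ gives the value 1 to $m$ of them, called *good*. Algorithm 1 (Appendix A) puts widely useful elements in a common set $U_0$, and elements very useful to $f_i$ in a private set $U_i$. If it stops early, the marginal gains $y(e)$ of some element point towards the good objectives.

**Proposition 4.3** (Saturation). *For any $a,\lambda>0$, Algorithm 1 ends with $|U_0|\le uK/\lambda$ and $|U_i|\le aK/m$ for $i\ge1$. The first $j$ elements of $U_0$ form a set $U$ with $\sum_if_i(U)\ge j\lambda/K$. Moreover, at least one of the following holds:*

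(i) *at least $m/2$ indices satisfy $f_i(U_0\cup U_i)\ge1/2$;*

(ii) *$m>a/2$, and some $e$ satisfies $\|y(e)\|_\infty\le m/a$, $\|y(e)\|_1\le\lambda$ and $\sum_{i\text{ good}}y_i(e)\ge m/4$.*

**Theorem 4.4** (Upper bound for quantiles). *Let $0\le\Delta<\ell$ and $\ell+\Delta\le d$, and put $\Gamma=\min\{\ell/(\Delta+1),\ \ell^{1/3}\}$. For every $\alpha\le1/64$, there is a randomized polynomial-time $(\alpha,\beta,\Delta)$-approximation that uses only value queries and has*
$$\beta=O\big((1+\alpha\Gamma)\log d\big).$$

So once the budget is relaxed by a factor of order $\log d$, the best achievable $\beta/\alpha$ is $\Gamma$ up to polylogarithmic factors, throughout the range of Theorem 4.1. Unlimited computation and arbitrary queries gain at most these factors.

## 5. Other Aggregate Functions

The proxies of Malherbe & Scaman (2022) range from the minimum, through the mean, to the maximum. We now consider the range between the mean and the maximum.

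Let $\|\cdot\|$ be a *symmetric norm* on $\mathbb R^d$, that is, a norm invariant under permutations and sign changes. Let $\phi(j)$ be the norm of a vector with $j$ ones and $d-j$ zeros, normalized by $\phi(1)=1$. An *$(\alpha,\beta)$-approximation* returns, with probability at least $2/3$, a set $S$ with $|S|\le\beta K$ and $\|F(S)\|\ge\alpha\max_{|S'|\le K}\|F(S')\|$.

**Theorem 5.1** (Symmetric norms). *Let $d$ be large and $1\le m\le d$. Every $(\alpha,\beta)$-approximation with*
$$\alpha>\beta\log^{19}d\cdot\frac{\phi(\lceil\sqrt m\,\rceil)+m\,\phi(d)/d}{\phi(m)}$$
*uses at least $n^{(\log d)/12}$ bits on some instance with $n\ge d$.*

Greedy handles both the sum and the maximum of the objectives. It therefore handles
$$\|x\|'=\max\Big\{\|x\|_\infty,\ \frac{\phi(d)}{d}\|x\|_1\Big\}\le\|x\| .$$
Essentially no other symmetric norm is tractable.

**Corollary 5.2** (Classification). *A sequence of symmetric norms, one for each $d$, has a $(d^{-o(1)},d^{o(1)})$-approximation with polynomial communication if and only if $\sup_{x\ne0}\|x\|/\|x\|'=d^{o(1)}$.*

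**Theorem 5.3** ($s$-norms). *Fix $s>1$ and let $\chi=\frac{s-1}{s(2s-1)}$. With polynomial communication and budget $K$, no protocol achieves a ratio better than $O(d^{-\chi}\log^{19}d)$ for $\|F(S)\|_s$. If $s\le(3+\sqrt5)/2$, a deterministic polynomial-time algorithm with budget $K$ achieves $\Omega(d^{-\chi}/\log d)$.*

## 6. Conclusion

The polynomial loss in quantile maximization belongs to the problem and not to any particular proxy. Up to logarithmic factors it equals $\ell^{1/3}$, until the number of extra outliers exceeds $\ell^{2/3}$. The results are asymptotic, and the hard ground sets have quasi-polynomial size. We leave open the exact exponents for the top quantiles $p>1-d^{-1/3}$ and for $s$-norms with $s>(3+\sqrt5)/2$.

## A. Algorithms Used in the Upper Bounds

**Algorithm 1** Common and private saturation

**Require:** functions $f_1,\dots,f_u$ and parameters $K,m,a,\lambda$.

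1. Set $U_0=U_1=\dots=U_u=\emptyset$.
2. At all times, let $y_i(e)=K\,f_i(e\mid U_0\cup U_i)$ if $f_i(U_0\cup U_i)<1/2$, and $y_i(e)=0$ otherwise.
3. Apply the following rules, one application at a time, while either is possible.
   - If $y_i(e)\ge m/a$, add $e$ to $U_i$.
   - If $\sum_iy_i(e)\ge\lambda$, add $e$ to $U_0$.

**Algorithm 2** Weighted greedy

**Require:** functions $f_1,\dots,f_u$, weights $y\ge0$ and a target $\sigma>0$.

1. Set $S=\emptyset$.
2. While $\sum_{i:f_i(S)\ge1/2}y_i<\sigma/2$, add to $S$ an element maximizing $\sum_{i:f_i(S)<1/2}y_if_i(e\mid S)$. Abort if this maximum is zero.

## B. Proofs of the Results

**Proof of Proposition 3.2.**

(a) The polynomial $R(t,\gamma(t))$ has degree at most $(D-1)(c+1)<k\le q$, so $k$ roots force it to be zero. Then $\gamma$ is a root of $R$, viewed as a polynomial of degree less than $D$ in its second variable over $\mathbb F_q(t)$. A nonzero $R$ has fewer than $D$ such roots.

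(b) Let $e_{P',\gamma}$ contain $k$ views of $P$. Fixing any two arguments of $P-P'$ gives a member of $W$ that vanishes at $k$ points of $\gamma$, and hence on all of $\gamma$. So $e_{P',\gamma}=e_{P,\gamma}$.

(c) The blocks $T_\gamma$ are pairwise disjoint, and $|T_\gamma\cap T_P|=1$. If $P\ne P'$, fix the last two arguments so that $P-P'$ becomes a nonzero $R\in W$. It vanishes on the curve of every element of $T_P\cap T_{P'}$, so (a) applies.

(d) There are at most $q^{3D^4}$ views at each position. By (b), an element is determined by its curve and its views at $k$ fixed points of that curve. Hence
$$n\le q^{c+1+3D^4k}\le q^{4D^4k}\le2^\nu .$$
Since $|\mathcal P|=q^{D^6}$, we get $\log|\mathcal P|/\log n\ge D/(4c+4)\ge h/20$. Finally, $n\ge|T_P|=K\ge u$. ∎

**Proof of Proposition 3.3.**

(a) Let $(z,f)$ and $(z',f')$ disagree at a triple $\zeta\in X_z\cap X_{z'}$. At most two entries of $\zeta$ are needed to witness this membership. Let $\zeta(\xi)$ be obtained by replacing a remaining entry by $\xi\in\Pi$. Then $\zeta(\xi)\in X_z\cap X_{z'}\cap X_\xi$, and
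$$R(\xi)=f(\zeta(\xi))-f'(\zeta(\xi))$$
is a nonzero member of $W$. A view at $\xi$ compatible with both views agrees with both $f$ and $f'$ at $\zeta(\xi)$. Hence $R(\xi)=0$.

(b) Suppose that no nonzero member of $W$ vanishes at all the positions. Then the positions contain a set $G$ for which restriction $W\to\mathbb F_q^G$ is bijective. The restrictions $W^{\otimes j}\to\mathbb F_q^{G^j}$ are then bijective too.

Let $(x,f_x)$ be our view at $x\in G$. By compatibility, these views define a single function on $G^3$. Let $P\in\mathcal P$ extend it.

Let $(z,f)$ be any of our views and let $x,x'\in G$. The functions $f_x(\cdot,x,x')$ and $P(\cdot,x,x')$ belong to $W$ and agree on $G$, so they are equal. Therefore
$$f(z,x,x')=f_x(z,x,x')=P(z,x,x').$$
Thus $f(z,\cdot,\cdot)$ and $P(z,\cdot,\cdot)$ are members of $W^{\otimes2}$ that agree on $G^2$, so they are equal. The same argument applies with $z$ in the other two places. Hence $f=P|_{X_z}$. ∎

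**Proof of Proposition 3.4.** For $v\in B$, let $N(v)$ be the set of views of $B$ compatible with $v$. It includes $v$ itself. For $C\subseteq B$, let
$$C^+=\{v\in C:\ |N(v)\cap C|>\tfrac23|C|\}.$$

A *move* replaces $C$ either by $C\cap N(v)$ for some $v\in B$, or by $C\setminus(N(v)\cap N(v'))$ for some incompatible $v,v'\in B$. There are at most $|B|^2\le2^h$ moves. So at most $2^{h^2}$ sets can be reached from $B$ in fewer than $h$ moves.

We list the following blocks.

1. For each incompatible pair in $B$, fix $R$ from Proposition 3.3(a). List $T_\gamma$ for each curve $\gamma$ on which $R$ vanishes.
2. For each set $C$ reachable in fewer than $h$ moves such that $C^+$ is pairwise compatible, apply Proposition 3.3(b) to $C^+$. If it gives $R$, list $T_\gamma$ for each curve on which $R$ vanishes. If it gives $P$, list $T_P$.

By Proposition 3.2(a), the list has at most $D(2^h+2^{h^2})\le L$ blocks.

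Let $e$ contain at least $hk$ views of $B$, and suppose that $e$ lies in no block of the first kind. Start from $C=B$ and make the following moves while possible.

- If some $v\in e\cap C$ is outside $C^+$, pass to $C\cap N(v)$. No view of $e$ is lost, since the views of $e$ are pairwise compatible.
- Otherwise, if $C^+$ contains an incompatible pair $v,v'$, pass to $C\setminus(N(v)\cap N(v'))$. This removes more than $|C|/3$ views. Fewer than $k$ of them belong to $e$, since otherwise the polynomial $R$ of this pair would vanish on the curve of $e$.

After $j$ moves,
$$|C|\le(2/3)^j\,2u\qquad\text{and}\qquad|e\cap C|\ge hk-j(k-1).$$
For $j=h$, the first bound is below 1 and the second is positive. So the process stops after fewer than $h$ moves.

At that point $C^+$ is pairwise compatible and contains $e\cap C$, which has at least $k$ views. By Proposition 3.2(a) or (b), $e$ lies in a block of the second kind. ∎

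**Proof of Proposition 3.5.** Choose the values of $\iota$ independently and uniformly.

(a) Reveal the images of the $q^2$ views of $P$ one at a time. Each repeats an earlier image with conditional probability at most $q^2/u\le1/8$. So fewer than $q^2/2$ distinct images occur with probability at most $2^{q^2}8^{-q^2/2}=2^{-q^2/2}$. We have $q^2/2\ge m$, and $|\mathcal P|\le2^{q^2/8}$ by (1). Hence (a) fails with probability $o(1)$.

(b) Fix $I$ and let $\theta=\nu+\lceil12q|I|/u\rceil$. A *packet* is a set of $\theta$ views contained in one element. Call it *captured* if all its views are sent into $I$. The sum over all packets of the probability of capture is at most
$$n\binom q\theta\Big(\frac{|I|}u\Big)^\theta\le2^\nu\Big(\frac{3q|I|}{\theta u}\Big)^\theta\le2^{-\theta}.$$
Disjoint packets are captured independently. So the probability that there are $j=\lfloor2u/\theta\rfloor+1$ disjoint captured packets is at most $2^{-\theta j}\le2^{-2u}$. With probability at least $1-2^{-u}$, this happens for no $I$.

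In that event, fix $I$ and let $B$ be the union of a maximal family of disjoint captured packets. Then $|B|\le2u$. By maximality, each element has fewer than $\theta$ views outside $B$ that are sent into $I$. Outside the blocks given by Proposition 3.4 for $B$, we therefore have
$$|\iota(e)\cap I|\le\theta+hk\le3\nu+12q|I|/u.\qquad∎$$

**Proof of Proposition 3.6.** For a family $J$ of blocks, let $\bigcup J$ denote its union. Define
$$\psi(S,J)=\Big|S\cup\bigcup J\Big|+\sum_{T\in J}(b-|T|),$$
$$\mathrm{rk}_{\mathcal A}(S)=\min\Big\{r,\ \min_{J\subseteq\mathcal A,\ |J|\le2\kappa}\psi(S,J)\Big\}.$$
For $|J|\le2\kappa$, Proposition 3.2(c) and the Bonferroni inequality give
$$\psi(S,J)\ge\Big|S\setminus\bigcup J\Big|+b|J|-D\binom{|J|}2\ge\Big|S\setminus\bigcup J\Big|+D\kappa|J|. \tag{3}$$
Hence $\mathrm{rk}_{\mathcal A}(\emptyset)=0$. The function is also integer-valued and non-decreasing, with increments at most 1. To show that it is a matroid rank function, it remains to prove submodularity.

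The submodular inequality for $S,S'$ follows from monotonicity if either set has value $r$. Otherwise, let $J,J'$ attain the two minima. Since $r=\kappa^2$, inequality (3) gives $|J|,|J'|<\kappa$, so $J\cup J'$ is admissible. The function $\psi$ is a coverage function plus a modular function of the pair $(S,J)$. Therefore
$$\psi(S,J)+\psi(S',J')\ge\psi(S\cup S',J\cup J')+\psi(S\cap S',J\cap J'),$$
which proves submodularity.

For $T\in\mathcal A$, we have $\psi(T,\{T\})=b$. If $S$ lies in a block outside $\mathcal A$, then $|S\setminus\bigcup J|\ge|S|-D|J|$. So (3) gives $\psi(S,J)\ge|S|$, with equality for $J=\emptyset$. ∎

**Proof of Theorem 3.7.** Fix $\iota$ from Proposition 3.5, and let $\mathcal V_i=\{e:i\in\iota(e)\}$. Take an instance $Y_1,\dots,Y_u\subseteq\mathcal P$ of the problem in Proposition 2.1. Agent $i$ lets $\mathcal A_i$ consist of all blocks except the $T_P$ with $P\in Y_i$, and sets
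$$F_i(S)=\mathrm{rk}_{\mathcal A_i}(S\cap\mathcal V_i).$$
This is a matroid rank function, and it is built without communication.

*A common member gives the Yes case.* Let $P\in\bigcap_iY_i$. The set $T_P$ has size $K$. If $i$ is the image of the view of $P$ at $z$, then $T_P\cap\mathcal V_i$ contains the $r$ elements of $T_P$ whose curves pass through $z$. Since $T_P\notin\mathcal A_i$, we get $F_i(T_P)=r$. There are at least $m$ such indices $i$.

*Disjoint sets give the No case.* Fix $I$ and $S$ with $|S|\le\beta K$. Let $T_1,T_2,\dots$ be the at most $L$ blocks of Proposition 3.5(b). Partition $S$ into parts $S_j\subseteq T_j$ and a part $S_0$ outside all these blocks. Then
$$\sum_{i\in I}F_i(S_0)\le\sum_{e\in S_0}|\iota(e)\cap I|\le\big(3\nu+12q|I|/u\big)|S_0|.$$
Each block is missing from at most one family $\mathcal A_i$. So for $j\ge1$,
$$\sum_{i\in I}F_i(S_j)\le ub+|S_j|.$$
Since $\kappa\ge2^{2h^2}$, we have $uLb=4uD^22^{h^2}\kappa\le\kappa^2=r$. Subadditivity now gives
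$$\sum_{i\in I}F_i(S)\le r+\big(3\nu+12q|I|/u\big)\beta qr.$$
This implies (2) for large $u$, because $q^2\le8m$ and $\nu=O(\log^{18}u)$.

By Propositions 2.1 and 3.2(d), distinguishing the two cases takes $\Omega(n^{h/20}/u^2)$ bits. Since $h\ge2\log u$ and $n\ge u$, this exceeds $n^{(\log u)/11}$ for large $u$. ∎

**Proof of Theorem 4.1.** Apply Theorem 3.7 with
$$m=\max(2\Delta,\lceil\ell^{2/3}\rceil),\qquad u=\ell-1+m\le d .$$
Its hypotheses hold for large $\ell$, and $\ell\le u\le2\ell$. Add $d-u$ publicly known objectives equal to $\min(|S|,r)$.

In the Yes case, some set of size $K$ leaves at most $\ell-1$ objectives below $r$. So $\mathrm{OPT}=r$.

In the No case, take $|S|\le\beta K$, and let $I$ index the $m-\Delta\ge m/2$ largest of the first $u$ values. The smallest value in $I$ is the $(\ell+\Delta)$-th smallest of these $u$ values. Adding objectives cannot raise that order statistic. By (2),
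$$F_{(\ell+\Delta)}(S)\le\beta r\Big(\frac{2\log^{19}u}{\sqrt m}+\frac{96m}{\ell}\Big)<\beta r\Big(\frac{200\Delta}\ell+\frac{\log^{20}\ell}{\ell^{1/3}}\Big)\le\alpha r .$$

The agents can therefore run the approximation and then announce their values on its output, which takes at most $n^2$ further bits. They answer Yes if $|S|\le\beta K$ and $F_{(\ell+\Delta)}(S)\ge\alpha r$. This distinguishes the two cases, so Theorem 3.7 gives the bound. The range of $n$ follows from Proposition 3.2(d) and (1). ∎

**Proof of Proposition 4.3.** Each addition to $U_i$ raises $f_i(U_0\cup U_i)$ by at least $m/(aK)$. Each addition to $U_0$ raises the sum of these values by at least $\lambda/K$. All values are at most 1, which gives the size bounds. Marginal gains can only increase when the sets $U_i$ are dropped, which gives the claim on the first $j$ elements.

If (i) fails, more than $m/2$ good indices have $f_i(U_0\cup U_i)<1/2$. By submodularity, each of them satisfies $\sum_{e\in S^\star}y_i(e)>K/2$. Averaging gives an $e\in S^\star$ with $\sum_{i\text{ good}}y_i(e)\ge m/4$. It also shows that some $y_i(e')$ exceeds $1/2$. Since neither rule applies, both norm bounds hold and $m/a>1/2$. ∎

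**Proof of Theorem 4.4.**

*Step 1: a covering routine.* In the setting of Section 4.2, we show how to bring $m/2$ functions to the value $1/2$ with $O(K\min\{u/m,u^{1/3}\})$ elements.

Suppose that the good indices have total weight at least $\sigma$ in Algorithm 2. Until it stops, good indices of total weight at least $\sigma/2$ are below $1/2$. Some element of $S^\star$ then raises $\sum_iy_if_i$ by at least $\sigma/(4K)$ through indices below $1/2$. So the algorithm uses at most $4K\|y\|_1/\sigma$ elements. Taking $y=(1,\dots,1)$ and $\sigma=m$ gives the bound $4Ku/m$.

For the other bound, run Algorithm 1 with $a=u^{1/3}$ and $\lambda=a^2$.

- In case (i), take $U_0$ and the sets $U_i$ of $j=\lceil m/2\rceil$ successful indices. This uses at most $2aK$ elements.
- In case (ii), run Algorithm 2 with $y=y(e)$ and $\sigma=m/4$, for every $e$. One run uses at most $16a^2K/m$ elements and brings weight at least $m/8$ to the value $1/2$. This accounts for at least $j=\lceil a/8\rceil$ indices, and $j\le m$.

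In both cases, $j\le m$ indices reach $1/2$ at a cost of at most $128aKj/m$. Delete them and decrease $m$ by $j$. Repeat with the same $a$ and $\lambda$ until $m$ has been halved. The total cost is at most $256aK$.

*Step 2: normalization.* Assume $\mathrm{OPT}>0$, and let $S^\star$ be a nonempty optimal set. For some $i$ and $e$, we have $F_i(\{e\})\le\mathrm{OPT}\le KF_i(\{e\})$. So one of the polynomially many values $t=2^jF_i(\{e\})$, with $0\le j\le\log K$, lies in $(\mathrm{OPT}/2,\mathrm{OPT}]$. We try all of them, abort any computation that fails its stated bounds, and return the best result.

For the right $t$, put $f_i=\min(F_i/t,1)$ and $\alpha'=2\alpha\le1/32$. Call $i$ *settled* once $f_i\ge\alpha'$ on the current solution, which starts empty. If $u$ indices are unsettled, at least $m=u-\ell+1$ of them are good. We are done when $m\le\Delta$.

Until then, $\min\{u/m,u^{1/3}\}\le2\Gamma$. Indeed, either $m\ge\ell$ and $u/m\le2$, or $u\le2\ell$ and $m\ge\Delta+1$. It thus suffices to settle $m/8$ indices with $O((1+\alpha\Gamma)K)$ elements, and to repeat this $O(\log d)$ times.

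*Step 3: one round.* Call $e$ *large for $i$* if $f_i(\{e\})\ge\alpha'$. If at least $m/2$ unsettled good indices have a large element in $S^\star$, greedy maximum coverage settles at least $m/8$ indices with $K$ elements.

Otherwise, let $\tilde f_i(S)$ be the value of $f_i$ on $S$ after deleting the elements large for $i$. Then $\tilde f_i(S^\star)=1$ for at least $\lceil m/2\rceil$ unsettled indices. Step 1 gives a set $S'$ of size $O(\Gamma K)$ with $\tilde f_i(S')\ge1/2$ for at least $m/4$ unsettled indices.

Keep each element of $S'$ independently with probability $32\alpha'$, and fix one of these indices $i$. Its successive marginal gains along $S'$ are each below $\alpha'$, and they sum to at least $1/2-\alpha'\ge1/4$. Let $Z$ be the sum of the gains of the kept elements. By submodularity, $f_i\ge Z$ on the kept set. Moreover,
$$\mathbb EZ\ge8\alpha',\qquad\operatorname{Var}Z\le\alpha'\,\mathbb EZ .$$
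Chebyshev's inequality gives $\Pr(Z<\alpha')\le8/49<1/6$.

Now apply Markov's inequality to the number of failures and to the sample size. With probability at least $1/3$, at least $m/8$ indices are settled and at most $96\alpha'|S'|$ elements are kept. With $O(\log d)$ attempts per round, all rounds succeed with probability at least $2/3$. ∎

**Proof of Theorem 5.1.** The function $\phi$ is non-decreasing, and $\phi(j)/j$ is non-increasing. So if $m<\log^{37}d$ or $m>d/64$, the stated threshold is at least 1 and there is nothing to prove. Otherwise, apply Theorem 3.7 with $u=d$.

In the Yes case, the optimum is at least $r\phi(m)$.

In the No case, let $|S|\le\beta K$, $x=F(S)/r\in[0,1]^d$ and $A=\beta\log^{19}d$. By (2), the sum of the $j$ largest entries of $x$ is at most
$$A\big(\min\{j,\lceil\sqrt m\,\rceil\}+jm/d\big).$$
Thus $x$ is weakly majorized by $A\big(\mathbf 1_{\lceil\sqrt m\rceil}+(m/d)\mathbf 1_d\big)$, where $\mathbf 1_j$ has ones in its first $j$ entries and zeros elsewhere. Symmetric norms are monotone under weak majorization of non-negative vectors (Bhatia, 1997, Chapter IV). Hence
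$$\|x\|\le A\big(\phi(\lceil\sqrt m\,\rceil)+m\phi(d)/d\big)<\alpha\phi(m).$$
We conclude as in Theorem 4.1. ∎

**Proof of Corollary 5.2.** Running greedy on each $F_i$ and on $\sum_iF_i$ approximates $\|F(S)\|'$ within $1-1/e$. This proves sufficiency.

Conversely, suppose that the approximation exists. Theorem 5.1 gives $G=d^{o(1)}$, with $G\ge1$, such that for all $m$,
$$\phi(m)\le G\big(\phi(\lceil\sqrt m\,\rceil)+m\phi(d)/d\big).$$
Iterating $t$ times and using $\phi(j)\le j$ gives
$$\phi(m)\le G^t\big(\lceil d^{2^{-t}}\rceil+t\,m\,\phi(d)/d\big).$$
Since $t$ is an arbitrary constant, $\phi(m)\le d^{o(1)}\|\mathbf 1_m\|'$ uniformly in $m$.

Now let $x\ge0$ with $\|x\|_\infty=1$. Let $x^{(j)}$ equal $2^{-j}$ on the coordinates where $x>2^{-j}$, and $0$ elsewhere. Then $x^{(j)}\le x$ and
$$x\le\frac1d\mathbf 1_d+2\sum_{j=1}^{\lceil\log d\rceil}x^{(j)} .$$
The triangle inequality gives $\|x\|\le d^{o(1)}\|x\|'$. ∎

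**Proof of Theorem 5.3.** Put $\eta=1/s$, $g=d^\chi$ and $m_0=g^{2s}$. The value of $\chi$ is chosen so that
$$m_0^{\eta/2}=(d/m_0)^{1-\eta}=g.$$
The lower bound is Theorem 5.1 with $\phi(j)=j^\eta$ and $m=\lceil m_0\rceil$.

For the algorithm, let $x_1\ge\dots\ge x_d$ be the values on an optimal set. Since $\sum_jx_j^s\le(1+\ln d)\max_jjx_j^s$, some $m$ satisfies $m^\eta x_m\ge\|x\|_s/(1+\ln d)$. Guess $m$, and guess $t\in(x_m/2,x_m]$ as in Step 2 of the proof of Theorem 4.4. Put $f_i=\min(F_i/t,1)$, so that $m$ indices are good. It suffices to find $S$ with $|S|\le K$ and $\|f(S)\|_s=\Omega(m^\eta/g)$. We use Hölder's inequality in the form $\|f(S)\|_s\ge d^{\eta-1}\|f(S)\|_1$.

If $m\ge m_0$, greedy on $\sum_if_i$ gives norm at least $md^{\eta-1}/2\ge m^\eta/(2g)$. If $m\le g^s$, greedy on a single good $f_i$ gives at least $1/2\ge m^\eta/(2g)$.

Otherwise, run Algorithm 1 with $a=g^s$ and $\lambda=m^\eta d^{1-\eta}/g$. There are three cases.

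- If $|U_0|\ge K$, its first $K$ elements give norm at least $\lambda d^{\eta-1}=m^\eta/g$.

- If $|U_0|<K$ and (i) holds, take $U_0$ and the sets $U_i$ of $\lceil m/(2a)\rceil$ successful indices. Their union has at most $3K$ elements and norm at least $(m/2a)^\eta/2$. Split it into three parts of size at most $K$. By subadditivity and the triangle inequality, one part has norm $\Omega(m^\eta/g)$.

- If (ii) holds, run greedy on $\sum_iy_i(e)f_i$ for every $e$. For the right $e$ it reaches at least $m/8$. The dual norm of $y(e)$ is at most $\|y(e)\|_1^{1-\eta}\|y(e)\|_\infty^\eta\le\lambda^{1-\eta}(m/a)^\eta$. Therefore
$$\|f(S)\|_s\ge\frac g8\Big(\frac m\lambda\Big)^{1-\eta}.$$
This is at least $m^\eta/(8g)$ provided that $m^\eta(\lambda/m)^{1-\eta}\le g^2$. The left side of this condition is proportional to $m^{\eta-(1-\eta)^2}$, and it equals $g^2$ at $m=m_0$. The exponent is non-negative when $s\le(3+\sqrt5)/2$, so the condition holds for all $m\le m_0$. ∎
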